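# A Faster Approximation Scheme for Stochastic Linear Programs with Shared Requirements and its Application to Covering and Facility Location

Claude

*Autonomous unpublished manuscript*

### Abstract

Shmoys and Swamy showed that a large class of 2-stage stochastic linear programs with a black-box distribution can be approximated within $1+\epsilon$ in time polynomial in the input size, $1/\epsilon$, and the ratio $\lambda$ of second-stage to first-stage prices. They also showed that $\Omega(\lambda)$ samples are needed. In their scheme and its successors, each sample brings a second-stage LP with it, so $\lambda$ multiplies the size of the problem.

We remove this multiplication for programs in which the first-stage variables are constrained only to be nonnegative, and every scenario is a weighted subset of a fixed list of requirements that do not compete for resources. Let $\sigma$ bound the ratio between the largest and smallest price inflation within a scenario. Our scheme draws $\tilde O(\lambda/\epsilon^2)$ samples, yet each requirement appears in only $\tilde O(\sigma/\epsilon^3)$ of the LPs that it solves. For covering programs with $N$ nonzeros, it runs in time $\tilde O(\sigma N/\epsilon^4)$ plus time nearly linear in the length of the samples. Thus, for fixed $\epsilon$, the stochastic set cover LP with proportional costs can be approximated in nearly linear time. For covering programs with $\bar n$ rows and arbitrary inflations up to $\lambda$, a variant solves only $\tilde O(\bar n^2/\epsilon^3)$ LPs. Under the Orthogonal Vectors conjecture, the exponent of $\sigma$ cannot be lowered when costs may depend on the scenario.

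## 1 Introduction

In a 2-stage stochastic program with recourse, some resources are bought before the demand is known, and the rest are bought afterwards at a higher price. The objective is the expected total cost. In the *black-box model*, the distribution of the demand can only be sampled. The key parameter is the *inflation* $\lambda\ge1$, a known bound on the ratio between the two prices of a resource.

The main theorem of Shmoys and Swamy [18, Theorem 5.2] is a randomized approximation scheme for a broad class of such LPs, with running time polynomial in the input size, $1/\epsilon$ and $\lambda$. They prove that $\Omega(\lambda)$ samples are necessary, and they ask for more efficient algorithms.

Later work reduced the number of samples, but it treats each sample in one of two ways. Sample average approximation adds a copy of the second-stage LP to one large program. Stochastic approximation solves the second-stage LP once per sample. If that LP has $N$ nonzeros, both approaches take time at least of order $\lambda N$ in the worst case, even with a linear-time LP solver and an optimal number of samples.

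The sampling lower bound does not force this. A set cover scenario is only a list of elements, which can be far shorter than the LP it defines. We show that, for a natural class of programs, the two costs can be separated.

**Our Results** We study programs with *shared requirements*, defined in Section 5. There is a fixed list of requirements, such as elements to cover, clients to serve, or terminals to connect. A scenario activates some of them, with weights, and fixes the second-stage prices. A purchased resource serves all requirements at once, and the first-stage vector ranges over $\mathbb R^m_+$.

The *spread* $\sigma$ bounds the ratio between the inflations of two resources in the same scenario. Proportional costs have $\sigma=1$, even when the common inflation factor is random and correlated with the demand. Throughout, $\tilde O$ hides factors polylogarithmic in the instance size, $\lambda$, $1/\epsilon$ and $1/\delta$, and we count arithmetic operations. Each algorithm below uses $\tilde O(\lambda/\epsilon^2)$ samples and returns a $(1+\epsilon)$-optimal first-stage vector with probability at least $1-\delta$.

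1. For every program with shared requirements, each requirement appears in only $\tilde O(\min\{\lambda,\sigma/\epsilon\}/\epsilon^2)$ of the LPs solved, and these LPs need only be solved approximately (Theorem 5.1).
2. For covering programs with $N$ nonzeros, the running time is
$$\tilde O\big(\mathcal L+\sigma N/\epsilon^4\big),$$
where $\mathcal L$ is the total length of the samples (Theorem 5.5). For fixed $\epsilon$ and $\sigma$, this is the time needed to read the instance and the samples, up to logarithmic factors.
3. For covering programs with $\bar n$ rows and no bound on the spread, $\tilde O(\bar n^2/\epsilon^3)$ LPs suffice (Theorem 5.6).

As an example, take set cover with $n$ elements, $n$ sets, proportional costs, $\lambda=n$ and fixed $\epsilon$. Our running time is $\tilde O(n^2)$, whereas the earlier approaches need order $n^3$ on dense instances. If the elements are instead activated independently with known probabilities, the term $\mathcal L$ disappears and $\lambda$ enters only through logarithms.

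We also show that, under the Orthogonal Vectors conjecture, two restrictions are needed (Theorem 7.1). When costs depend on the scenario, the product $\sigma N$ cannot be replaced by $\sigma^{1-c}N$. For the full class of [18], the product $\lambda N$ cannot be replaced by $\lambda^{1-c}N$, even with proportional costs.

Our class contains the set cover and facility location programs of [18]. It does not capture multicommodity flow, where commodities compete for capacity, or side constraints on the first stage such as budgets.

**Related Work** Polynomial sample bounds for sample average approximation were proved by Swamy and Shmoys [19], Charikar, Chekuri and Pál [6], and Nemirovski and Shapiro [16]. Baveja et al. [3, 4] sharpened them, and Liu and Tong [14] give bounds free of metric entropy for convex programs. Stochastic mirror descent was analyzed by Nemirovski, Juditsky, Lan and Shapiro [15], and by Guigues [9] when the second stage is solved inexactly.

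Theorem 7.4 of [18] removes $\lambda$ from the running time for covering problems with scenario-independent costs. It needs the activation probabilities and conditional samples, and its running time is an unspecified polynomial. Boosted sampling [10] solves one deterministic problem on the union of $\lambda$ samples. It gives constant factors for problems with suitable cost shares, not an approximation scheme.

Several of our ingredients have earlier sources.

- The generic method of Section 4 is stochastic mirror descent with an unnormalized multiplicative update, as in Kivinen and Warmuth [13]. Its linear dependence on $\lambda$ parallels the linear dependence on width in fractional covering [17, 2].
- Buying in advance what is needed with probability above about $1/\lambda$ is the newsvendor rule, which Immorlica et al. [12] use for combinatorial problems.
- Accepting a sample with probability proportional to its inflation is an idea of Gupta, Pál, Ravi and Sinha [11].
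- Section 5.2 uses the single-row bound on dual variables from [18, Lemma 7.3], together with a preprocessing step in the spirit of [16].
- We solve deterministic covering LPs with the algorithms of Allen-Zhu and Orecchia [1] and Wang, Rao and Mahoney [20].

What is new, to our knowledge, is the splitting of the objective that keeps each requirement out of almost all of the LPs, the running times that follow, and the accompanying lower bounds.

Section 2 explains the idea on set cover. Sections 3 and 4 describe and analyze the generic method. Section 5 proves the main theorems, Section 6 gives applications, and Section 7 proves the lower bounds.

## 2 An illustrative example: set cover with proportional costs

Let set $S$ cost $w_S$ in stage I and $\lambda w_S$ in stage II. A random set $A$ of elements must be covered. Write $p_e=\Pr[e\in A]$ and $x(e)=\sum_{S\ni e}x_S$. The LP is
$$\min\ w\cdot x+\lambda\,\mathrm E[w\cdot r_A]\quad\text{s.t.}\quad x(e)+r_A(e)\ge1\ \text{ for all }A\text{ and }e\in A;\qquad x,r_A\ge0 .$$
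Call $e$ *frequent* if $p_e\ge 1/(\epsilon\lambda)$.

**Theorem 2.1** *Requiring $x(e)\ge1$ for every frequent element $e$ increases the optimum by a factor of at most $1+\epsilon$.*

**Proof :** Let $(x,r)$ be optimal and put $y=\epsilon\lambda\,\mathrm E[r_A]$. Then $w\cdot y$ is $\epsilon$ times the expected second-stage cost. If $e$ is frequent, then $y(e)\ge\epsilon\lambda p_e(1-x(e))_+\ge(1-x(e))_+$. So $(x+y,r)$ meets the added constraints. ∎

Once the frequent elements are assigned to stage I, they can be deleted from every scenario. Each remaining element is expected to occur only $\tilde O(1/\epsilon^3)$ times among $\tilde O(\lambda/\epsilon^2)$ samples. So the second-stage LPs of all the samples together have size $\tilde O(N/\epsilon^3)$.

## 3 Solving the convex program: algorithm overview

To turn this size bound into a running time, we need a method with three properties. It must reach relative error $\epsilon$ with $\tilde O(\lambda/\epsilon^2)$ samples, since an extra factor of $\lambda$ or of the dimension would reappear in the work. It must accept approximate second-stage solutions. And the time it spends on a sample must depend only on that sample's LP.

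Rescale the variables so that all first-stage prices are 1, and write $|x|=\sum_Sx_S$. We minimize $G(x)=|x|+\mathrm E[F(x)]$ over $x\ge0$, where $F$ is a random function of the following kind.

**Definition 3.1** *A function $F:\mathbb R^m_+\to\mathbb R_+$ is $\Lambda$-regular if it is convex, nonincreasing, and $\Lambda$-Lipschitz in the $\ell_1$ norm. An $\eta$-cut of $F$ at $x$ is a pair $(v,z)$ with $z\in[0,\Lambda]^m$ such that*
$$v\ge(1-\eta)F(x),\qquad F(y)\ge v-z\cdot(y-x)\quad\text{for all }y\ge0 .$$

A near-optimal dual solution of a second-stage LP gives a cut. Cuts play the role of the approximate subgradients of [18], but each comes from a single sample. Note that $0\le v\le F(x)$. Cuts can be added and scaled along with their functions.

In each step the method shrinks all coordinates by a common factor, and then raises those on which the cut is nonzero. The common factor is stored implicitly. In the analysis we compare the iterates with a slightly enlarged optimum. The enlargement absorbs the second-order and sampling errors, which keeps the dependence on $\Lambda$ linear.

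## 4 Algorithm details and analysis

Let $\Lambda\ge1$, $0<\eta\le1/20$ and $0<\delta\le1/2$. Assume that we can draw independent copies of a random $\Lambda$-regular function $F$ with $\mathrm E[F(0)]<\infty$, and compute $\eta$-cuts of them. The computation of a cut may use fresh random bits. Let $f=\mathrm E[F]$. The function $G$ is continuous and $G(x)\ge|x|$, so it has a minimizer $x^*$. Let $G^*=G(x^*)$.

> **Descend**$(\Lambda,\eta,\delta)$
>
> D1. Set $\ell=\ln(4/\delta)$ and $k=\lceil2\Lambda\ell\rceil$. Draw $k$ copies of $F$ and compute a cut of each at $0$. Let $\nu$ be the largest value $v$ obtained. If $\nu=0$, return $0$.
>
> D2. Set $L=\ln(32mk\Lambda/\delta)$, $\gamma=\eta/(8\Lambda\ell)$ and $T=\lceil6L/(\eta\gamma)\rceil$. Set $x_{1,S}=\delta\nu/(4mk\Lambda)$ for all $S$.
>
> D3. For $t=1,\dots,T$, draw a fresh copy $F_t$, compute a cut $(v_t,z_t)$ at $x_t$, and set $x_{t+1,S}=(1-\gamma)(1+\gamma z_{t,S})\,x_{t,S}$ for all $S$.
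>
> D4. Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Figure 1: The generic method.

### 4.1 Analysis of the generic method

**Fact 4.1** *Let $X_1,X_2,\dots\in[0,B]$ be an adapted sequence, and let $\bar X_t$ be the expectation of $X_t$ given the past. Each of the following holds, simultaneously for all $s$, with probability at least $1-e^{-\ell}$:*
$$\sum_{t\le s}X_t\le(1+\eta)\sum_{t\le s}\bar X_t+\frac{B\ell}\eta,\qquad\qquad \sum_{t\le s}X_t\ge(1-\eta)\sum_{t\le s}\bar X_t-\frac{B\ell}\eta .$$

Indeed, by convexity, the conditional expectation of $e^{\pm\eta X_t/B}$ is at most $\exp((e^{\pm\eta}-1)\bar X_t/B)$. Now use $e^{\pm\eta}-1\le\pm\eta+\eta^2$ and the maximal inequality for nonnegative supermartingales.

**Lemma 4.2** *With probability at least $1-\delta/2$, we have $|x^*|\le4\nu$ and $\nu\le4k\Lambda G^*/\delta$.*

**Proof :** Let $V$ be the value of the cut at $0$ of a fresh copy $F$. Then
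$$\mathrm E[V]\le f(0)\le f(x^*)+\Lambda|x^*|\le\Lambda G^*.$$
Hence $\mathrm E[\nu]\le k\Lambda G^*$, and by Markov's inequality the second claim fails with probability at most $\delta/4$.

Let $a=\inf\{s\ge0:\Pr[V>s]\le1/(2\Lambda)\}$. Then $\Pr[V>a]\le1/(2\Lambda)\le\Pr[V\ge a]$. So $\nu<a$ has probability at most $(1-1/(2\Lambda))^k\le\delta/4$.

Fix a value $\nu\ge a$. If $V\le\nu$ then $F(0)\le2\nu$, and in all cases $F(0)-F(x^*)\le\Lambda|x^*|$. Since $G(x^*)\le G(0)$,
$$|x^*|\le\mathrm E[F(0)-F(x^*)]\le2\nu+\Lambda|x^*|\Pr[V>\nu]\le2\nu+|x^*|/2. \qquad ∎$$

Put $u=\frac{1+\eta}{(1-\eta)^2}\,x^*$, so that $u\le2x^*$. For $x>0$ define
$$\Phi(x)=\sum_S\Big(x_S-u_S+u_S\ln\frac{u_S}{x_S}\Big),$$
with $0\ln0=0$. The inequalities $\ln s\le s-1$ and $\ln s\le s/2$ give
$$\Phi(x)\ge0,\qquad |x|\le2\Phi(x)+2|u|.\tag{1}$$

**Lemma 4.3** *In every step, $\Phi(x_{t+1})-\Phi(x_t)\le\gamma\big[-|x_t|+z_t\cdot x_t+(1+\eta)|u|-(1-\eta)z_t\cdot u\big]$.*

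**Proof :** The left side equals
$$|x_{t+1}|-|x_t|-|u|\ln(1-\gamma)-\sum_Su_S\ln(1+\gamma z_{t,S}).$$
We have $|x_{t+1}|\le(1-\gamma)|x_t|+\gamma z_t\cdot x_t$. Since $\gamma\le\gamma\Lambda\le\eta$, we also have $-\ln(1-\gamma)\le(1+\eta)\gamma$ and $\ln(1+\gamma z_{t,S})\ge(1-\eta)\gamma z_{t,S}$. ∎

**Theorem 4.4** *Descend draws $O\big(\Lambda\eta^{-2}\ln(m\Lambda/\delta)\ln(1/\delta)\big)$ copies of $F$. With probability at least $1-\delta$, its output $\bar x$ satisfies $G(\bar x)\le(1+13\eta)G^*$.*

**Proof :** The number of draws is at most $k+T$. Condition on an outcome of D1 for which the conclusion of Lemma 4.2 holds. If $\nu=0$, then $x^*=0$ and we are done.

Otherwise $G^*>0$, $|x_1|\le G^*$, and $u_S/x_{1,S}\le8\nu/x_{1,S}=e^L$. Put $W=\eta\gamma TG^*\ge6LG^*$ and $R=26W$. Then
$$\Phi(x_1)+|u|\le G^*+L|u|\le3LG^*\le W/2.\tag{2}$$

Let $\bar z_t$ be the expectation of $z_t$ given the past. The cut inequality at $y=x^*$ gives
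$$\bar z_t\cdot(x_t-x^*)\le f(x^*)-(1-\eta)f(x_t).\tag{3}$$

Apply the first bound of Fact 4.1 to $z_t\cdot x_t\,\mathbf 1[|x_t|\le R]$ and the second to $z_t\cdot u$. Both sequences lie in $[0,\Lambda R]$. With probability at least $1-\delta/2$ both bounds hold, and we assume that they do.

Suppose that $|x_1|,\dots,|x_s|\le R$. Sum Lemma 4.3 over $t\le s$, and use $(1-\eta)^2u=(1+\eta)x^*$:
$$\Phi(x_{s+1})\le\Phi(x_1)+\frac{2\gamma\Lambda R\ell}{\eta}+\gamma\sum_{t\le s}\Big[-|x_t|+(1+\eta)|u|+(1+\eta)\bar z_t\cdot(x_t-x^*)\Big].$$
The middle term equals $R/4=6.5W$. Since $\eta\le1/20$, we have $(1+\eta)|u|\le(1+5\eta)|x^*|$. With (3), this yields
$$\Phi(x_{s+1})\le\Phi(x_1)+6.5W+\gamma\sum_{t\le s}\Big[(1+5\eta)G^*-(1-\eta^2)G(x_t)\Big].\tag{4}$$

Each bracket in (4) is at most $6\eta G^*$, because $G(x_t)\ge G^*$. So (1) and (2) give $|x_{s+1}|\le W+13W+12W=R$. By induction, (4) holds for $s=T$.

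The left side of (4) is nonnegative, and $\Phi(x_1)+6.5W\le7\eta\gamma TG^*$. By convexity,
$$(1-\eta^2)G(\bar x)\le\frac{1-\eta^2}T\sum_{t\le T}G(x_t)\le(1+12\eta)G^*.$$
Finally, $1+12\eta\le(1-\eta^2)(1+13\eta)$. ∎

### 4.2 Implementation

**Lemma 4.5** *Apart from drawing functions and computing cuts, Descend can be implemented with $O(\log T)$ operations for each of the $m$ coordinates, for each request to read a coordinate of $x_t$, and for each cut and each of its nonzero entries. A draw with $F\equiv0$ needs no work.*

**Proof :** For each $S$, store the last time at which it was updated, its value at that time, and the sum of its values up to that time. While $z_{t,S}=0$, its values form a geometric progression with ratio $1-\gamma$. So one power of $1-\gamma$, computed by repeated squaring, brings both the value and the sum up to date. For $F\equiv0$ we use the cut $(0,0)$. ∎

Theorem 4.4 already applies to the programs of [18] when the first-stage region is a box. Their second stage has the form
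$$f_A(x)=\min\{w^A\cdot r+q^A\cdot s:\ B^As\ge h^A,\ \ D^As+T^Ar\ge j^A-T^Ax,\ \ r,s\ge0\},\tag{5}$$
where $T^A\ge0$ and, after rescaling, $w^A_S\le\lambda$ for all $S$.

**Corollary 4.6** *Suppose that the first-stage region is a box $0\le x\le b$, that $0\le f_A<\infty$ on this box, and that $\mathrm E[f_A(0)]<\infty$. Then $O(\lambda\epsilon^{-2}\ln(m\lambda/\delta)\ln(1/\delta))$ samples, with one second-stage solve each, give a $(1+\epsilon)$-optimal solution with probability at least $1-\delta$.*

**Proof :** Let $F(x)=f_A(x\wedge b)$, where $\wedge$ is the coordinatewise minimum. For every dual solution of (5), the multipliers $\alpha$ of the second group of constraints satisfy $0\le(T^A)^{\mathrm T}\alpha\le w^A$. So $F$ is $\lambda$-regular.

An optimal dual solution at $x\wedge b$ gives a cut at $x$: take $z=(T^A)^{\mathrm T}\alpha$, and replace $z_S$ by $0$ wherever $x_S>b_S$. Run Descend with $\eta=\epsilon/20$ and return $\bar x\wedge b$. ∎

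This still solves one full LP per sample. The next section removes that cost.

## 5 Programs with shared requirements

Let $U$ be a set of $n$ *requirements*. Each $e\in U$ has a polyhedral convex nonincreasing function $\phi_e:\mathbb R^m_+\to[0,\infty]$ that is not identically infinite. The value $\phi_e(v)$ is the cost of serving $e$ with the resources $v$. For prices $c>0$ and weights $d\ge0$, define
$$\psi(x;c,d)=\min_{r\ge0}\Big\{c\cdot r+\sum_{e\in U}d_e\,\phi_e(x+r)\Big\},$$
with $0\cdot\infty=0$. This is the deterministic problem in which $x$ is already owned.

The function $\psi(\cdot;c,d)$ is finite, convex and nonincreasing. Buying $(x'-x)_+$ shows that $\psi(x;c,d)\le\psi(x';c,d)+c\cdot(x'-x)_+$. So it is $(\max_Sc_S)$-regular.

A scenario $A$ specifies prices $w^A$ and weights $d^A$. With first-stage prices rescaled to 1, the program is
$$OPT=\min_{x\ge0}h(x),\qquad h(x)=|x|+\mathrm E\big[\psi(x;w^A,d^A)\big].\tag{SR}$$
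We assume that $h(0)<\infty$. The program has *inflation* $\lambda$ and *spread* $\sigma$, both known, if each scenario comes with a number $0<\lambda_A\le\lambda$ such that
$$\lambda_A/\sigma\le w^A_S\le\lambda_A\qquad\text{for all }S.$$

A sample lists its *active* requirements, those with $d_e^A>0$, together with their weights. It also gives unit-cost access to $\lambda_A$ and to each entry of $w^A$. Its *length* is one plus the number of active requirements, plus $m$ if the prices are listed explicitly.

A *solver* takes $(x,c,d)$. It returns a vector $r$ of cost at most $(1+\eta)\psi(x;c,d)$, and an $\eta$-cut of $\psi(\cdot;c,d)$ at $x$ with $z\le c$. Any LP algorithm that gives optimal primal and dual solutions is a solver. A call *involves* $e$ if $d_e>0$. We make no call when $d=0$. From now on $0<\epsilon\le1$ and $\eta=\epsilon/40$.

**Theorem 5.1** *There is an algorithm for (SR) that draws $\tilde O(\lambda/\epsilon^2)$ samples and, with probability at least $1-\delta$, has both of the following properties:*

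*(i) it returns $x$ with $h(x)\le(1+\epsilon)OPT$;*

*(ii) each requirement is involved in only $\tilde O\big(\min\{\lambda,\sigma/\epsilon\}/\epsilon^2\big)$ solver calls.*

We first put all scenarios on the same price level. Given a sample $A$, let $(c,d)=(\lambda/\lambda_A)(w^A,d^A)$ with probability $\lambda_A/\lambda$. Otherwise let $(c,d)=(\lambda\mathbf 1,0)$. We call $(c,d)$ a *levelled sample*. Since $\psi$ is positively homogeneous in $(c,d)$,
$$h(x)=|x|+\mathrm E[\psi(x;c,d)],\qquad \lambda/\sigma\le c_S\le\lambda\ \text{ for all }S.$$

The algorithm, shown in Figure 2, cuts each weight at a threshold: $d_e=\min(d_e,\theta_e)+(d_e-\theta_e)_+$. The first part is served from stage I alone, so only its mean matters. The second part is rarely nonzero.

> **Split**$(\epsilon,\delta)$
>
> S1. Set $\tau=\sigma/(\eta\lambda)$ and $\ell'=\ln(8n/\delta)$. If $\tau>1/4$, set $\theta=\hat D=0$ and go to S4.
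>
> S2. Set $j=\lceil12\ell'\rceil$ and draw $K=\lfloor j/(2\tau)\rfloor$ levelled samples. For each $e$, let $\theta_e$ be the $j$-th largest of the $K$ values of $d_e$, zeros included.
>
> S3. Draw $\lceil3\ell'/(\eta^2\tau)\rceil$ fresh levelled samples. Let $\hat D_e$ be the empirical mean of $\min(d_e,\theta_e)$, divided by $1-\eta$.
>
> S4. Run Descend$(2\lambda,\eta,\delta/4)$ on
> $$F(x)=\psi\big(x;c,(d-\theta)_+\big)+\lambda\beta\,\psi(x;\mathbf 1,\hat D),$$
> where $(c,d)$ is a levelled sample and $\beta$ is an independent bit that equals 1 with probability $1/\lambda$. Let $\bar x$ be the result.
>
> S5. Call the solver on $(\bar x,\mathbf 1,\hat D)$ to obtain a vector $y$. Return $\bar x+y$.

Figure 2: The algorithm for programs with shared requirements.

Let $D_e=\mathrm E[\min(d_e,\theta_e)]$, where $\theta$ is regarded as fixed.

**Lemma 5.2** *With probability at least $1-\delta/2$, every $e\in U$ satisfies*

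*(a) $\theta_e=0$ or $\Pr[d_e\ge\theta_e]\ge\tau$;*

*(b) $\Pr[d_e>\theta_e]\le4\tau$;*

*(c) $D_e\le\hat D_e\le(1+3\eta)D_e$.*

**Proof :** The claims are trivial if $\tau>1/4$. Otherwise $\tau K\le j/2$ and $4\tau K\ge2j-1\ge3j/2$.

The set $I=\{t:\Pr[d_e\ge t]<\tau\}$ is upward closed, and $\Pr[d_e\in I]\le\tau$. If (a) fails, at least $j$ of the $K$ samples lie in $I$. By the Chernoff bound this has probability at most $e^{-j/6}$.

The set $\{t\ge0:\Pr[d_e>t]>4\tau\}$ is either empty or an interval $[0,a)$ with $\Pr[d_e\ge a]\ge4\tau$. If (b) fails, fewer than $j$ samples are at least $a$. This has probability at most $e^{-j/12}$.

If $\theta_e=0$, then (c) is trivial. If $\theta_e>0$ and (a) holds, then $\min(d_e,\theta_e)/\theta_e$ lies in $[0,1]$ and has mean at least $\tau$. So its empirical mean in S3 is within a factor $1\pm\eta$ of its true mean, except with probability $2e^{-\ell'}$. This gives (c).

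The total failure probability is at most $4ne^{-\ell'}=\delta/2$. ∎

The function minimized in step S4 is
$$G(x)=|x|+\mathrm E\big[\psi(x;c,(d-\theta)_+)\big]+\psi(x;\mathbf 1,\hat D).$$

**Lemma 5.3** *Assume (a) and (c) of Lemma 5.2. Then:*

*(i) if the solver returns $y$ on input $(x,\mathbf 1,\hat D)$, then $h(x+y)\le(1+\eta)G(x)$;*

*(ii) $\min_xG(x)\le(1+3\eta)OPT$.*

**Proof :** Write $a_e=\min(d_e,\theta_e)$.

(i) In the levelled scenario $(c,d)$, use the recourse vector $r$ that is optimal for $\psi(x;c,(d-\theta)_+)$. Since $\phi_e$ is nonincreasing,
$$d_e\phi_e(x+y+r)\le a_e\phi_e(x+y)+(d_e-\theta_e)_+\,\phi_e(x+r).$$
Take expectations and use $D_e\le\hat D_e$:
$$h(x+y)\le|x|+\mathrm E\big[\psi(x;c,(d-\theta)_+)\big]+\Big(|y|+\sum_e\hat D_e\phi_e(x+y)\Big).$$
The last term is at most $(1+\eta)\psi(x;\mathbf 1,\hat D)$.

(ii) Let $x^\circ$ minimize $h$, and let $r^\circ$ be an optimal recourse vector for $x^\circ$, as a function of $(c,d)$. Put $y^\circ=\mathrm E[r^\circ]/\tau$. Every price is at least $\lambda/\sigma=1/(\eta\tau)$, so
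$$|y^\circ|\le\eta\,\mathrm E[c\cdot r^\circ].\tag{6}$$

Let $\theta_e>0$. By (a), $D_e\ge\tau\theta_e$. Since $a_e\le\theta_e$, we get $\mathrm E[a_er^\circ]/D_e\le y^\circ$ in every coordinate. Apply Jensen's inequality under the probability measure with density $a_e/D_e$, and then monotonicity:
$$\mathrm E\big[a_e\phi_e(x^\circ+r^\circ)\big]\ \ge\ D_e\,\phi_e\Big(x^\circ+\frac{\mathrm E[a_er^\circ]}{D_e}\Big)\ \ge\ D_e\,\phi_e(x^\circ+y^\circ).\tag{7}$$
If $\theta_e=0$, both ends of (7) are zero.

Now bound $G(x^\circ)$ by using $r^\circ$ in its first $\psi$-term and $y^\circ$ in its second. By (6), (7) and (c),
$$G(x^\circ)\le|x^\circ|+(1+\eta)\mathrm E[c\cdot r^\circ]+(1+3\eta)\,\mathrm E\Big[\sum_ed_e\phi_e(x^\circ+r^\circ)\Big]\le(1+3\eta)OPT. \qquad ∎$$

**Proof of Theorem 5.1 :** Steps S2 and S3 use $O(\lambda\ell'/\epsilon)$ samples, and step S4 uses $\tilde O(\lambda/\epsilon^2)$. Condition on the event of Lemma 5.2.

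The function $F$ is $2\lambda$-regular, and $\mathrm E[F(0)]<\infty$. A cut of $F$ takes one solver call for the first term, and one more if $\beta=1$. By Theorem 4.4 and Lemma 5.3, except with probability $\delta/4$,
$$h(\bar x+y)\le(1+\eta)(1+13\eta)(1+3\eta)\,OPT\le e^{17\epsilon/40}\,OPT\le(1+\epsilon)OPT.$$

In one draw of $F$, the first call involves $e$ with probability at most $\min(1,4\tau)$, by (b). The second call is made with probability $1/\lambda\le\min(1,\tau)$. These events are independent across draws, since they do not depend on the iterates. So the expected number of calls in S4 that involve $e$ is at most
$$\mu=2(k+T)\min(1,4\tau)=\tilde O\big(\min\{\lambda,\sigma/\epsilon\}/\epsilon^2\big).$$
By the Chernoff bound and a union bound, all $n$ counts are $O(\mu+\ell')$, except with probability $\delta/4$. Step S5 adds one call. ∎

### 5.1 Covering programs in nearly linear time

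In a *covering program*, requirement $e$ consists of a nonempty set of rows. Row $i$ has a nonzero vector $M_i\ge0$, a target $b_i>0$, and a penalty rate $q_i\in(0,\infty]$. The cost of serving $e$ is
$$\phi_e(v)=\sum_{i\in e}q_i\,(b_i-M_i\cdot v)_+ .$$
A row with $q_i=\infty$ is a hard constraint. Let $N_e$ be the number of nonzeros in the rows of $e$, and let $N=m+\sum_eN_e$.

We use two published results. Given a packing LP with $N'$ nonzeros, the algorithm of [1, Corollary 3.5] finds a $(1-O(\eta))$-approximate solution with probability at least $2/3$. Given a covering LP with $N'$ nonzeros, the algorithm of [20, Theorem 4.7] finds a $(1+O(\eta))$-approximate solution with probability at least $9/10$. Both take expected time $\tilde O(N'/\eta)$.

**Lemma 5.4** *Covering programs have a solver that is always correct and, with probability at least $1-\delta'$, runs in time $\tilde O\big(\eta^{-1}\log(1/\delta')\sum_{e:d_e>0}N_e\big)$. The cut and the vector $r$ that it returns are supported on the columns of the active rows.*

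**Proof :** For a row $i$ of an active requirement $e$, write $\hat q_i=d_eq_i$. By LP duality,
$$\psi(x;c,d)=\max\Big\{\sum_i\alpha_i(b_i-M_i\cdot x):\ \sum_i\alpha_iM_i\le c,\ \ 0\le\alpha_i\le\hat q_i\Big\}.\tag{8}$$
The feasible region does not depend on $x$. So a feasible $\alpha$ of value $v\ge\psi(x;c,d)/(1+\eta)$ gives the $\eta$-cut $(v,\sum_i\alpha_iM_i)$.

Rows with $M_i\cdot x\ge b_i$ can be dropped. On the remaining rows, (8) is a packing LP. Its dual is the covering LP that defines $\psi$, with a slack variable of price $\hat q_i$ for each soft row.

Run both algorithms above with accuracy a small constant times $\eta$, and stop each at a constant multiple of its expected time. Accept if both solutions are feasible and their values are within a factor $1+\eta$. Otherwise repeat. Each attempt succeeds with constant probability. ∎

**Theorem 5.5** *Consider a covering program with inflation $\lambda$ and spread $\sigma$. With probability at least $1-\delta$, a $(1+\epsilon)$-optimal first-stage vector can be found from $\tilde O(\lambda/\epsilon^2)$ samples in time*
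$$\tilde O\big(\mathcal L+\min\{\lambda,\sigma/\epsilon\}\,N/\epsilon^3\big),$$
*where $\mathcal L$ is the total length of the samples.*

**Proof :** Run Split$(\epsilon,\delta/2)$ with the solver of Lemma 5.4. Take $\delta'$ to be $\delta/2$ divided by the maximum possible number of calls, which is $\tilde O(\lambda/\epsilon^2)$.

Levelling, computing $\theta$ and $\hat D$, and forming the weights $(d-\theta)_+$ take time $\tilde O(\mathcal L+N)$. By Lemmas 4.5 and 5.4, each call costs $\tilde O(N_e/\epsilon)$ for each requirement $e$ that it involves. This includes reading and updating the iterate. Summing over $e$ with Theorem 5.1(ii) gives the bound. ∎

### 5.2 Covering programs with arbitrary spread

For covering programs, the number of LPs solved can be made polylogarithmic in $\lambda$ without any bound on the spread.

**Theorem 5.6** *Consider a covering program with $\bar n$ rows and prices $0<w^A_S\le\lambda$. With probability at least $1-\delta$, a $(1+\epsilon)$-optimal first-stage vector can be found from $\tilde O(\lambda/\epsilon^2)$ samples and $\tilde O(\bar n^2/\epsilon^3)$ solver calls.*

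*The running time is $\tilde O(\bar n^2N/\epsilon^4)$ plus one pass over the samples. If $w^A$ does not depend on $A$, this pass takes constant time per sample and per active row. In general it takes time linear in the nonzeros of the active rows.*

**Proof :** Let $a_i=1/\max_SM_{iS}$. This is the first-stage price of one unit of coverage of row $i$. If $i$ belongs to a requirement $e$ that is active in $A$, its unit price in stage II is
$$c_i^A=\min\Big\{d^A_eq_i,\ \min_{S:M_{iS}>0}w^A_S/M_{iS}\Big\}.$$
For an inactive row, put $c_i^A=0$. Let $\kappa_i^A=c_i^A/a_i\in[0,\lambda]$. Computing these numbers is the pass over the samples. If the prices are fixed, the inner minima are computed once.

Put $\Theta=\bar n/\eta$ and $\ell'=\ln(8\bar n/\delta)$, and draw $\lceil3\lambda\ell'/\Theta\rceil$ samples. Call row $i$ *heavy* if the empirical mean of $\kappa_i^A$ is at least $2\Theta$, and *light* otherwise. Apply the Chernoff bound to $\kappa_i^A/\lambda$. Except with probability $\delta/4$, every heavy row has $\mathrm E[\kappa^A_i]\ge\Theta$ and every light row has $\mathrm E[\kappa_i^A]\le4\Theta$. Assume that this holds.

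Let $g_A(x)$ be the second-stage cost in scenario $A$ when the heavy rows are deleted. Define
$$H(x)=\min\{|y|:\ y\ge0,\ M_i\cdot(x+y)\ge b_i\text{ for all heavy }i\},\qquad G(x)=|x|+\mathrm E[g_A(x)]+H(x).$$
If $y$ is $(1+\eta)$-optimal for $H(x)$, then $h(x+y)\le(1+\eta)G(x)$.

Next let $x^\circ$ minimize $h$, and put $s_i=(b_i-M_i\cdot x^\circ)_+$. Using a single nonzero multiplier in (8) shows that $c_i^As_i\le\psi(x^\circ;w^A,d^A)$ for every row $i$. Therefore
$$H(x^\circ)\le\sum_{i\text{ heavy}}a_is_i\le\frac1\Theta\sum_{i\text{ heavy}}\mathrm E[c_i^A]\,s_i\le\frac{\bar n}\Theta\,OPT=\eta\,OPT.$$
So $\min_xG(x)\le(1+\eta)OPT$.

It remains to minimize $G$ with few calls. Put
$$\pi_A=\min\Big\{1,\ \frac1\lambda\sum_{i\text{ light}}\kappa_i^A\Big\}.$$
Every feasible solution $\alpha$ of the dual (8) for $g_A$ has $\alpha_i\le c_i^A$. Since $M_{iS}\le1/a_i$, it follows that
$$\sum_i\alpha_iM_{iS}\le\min\Big\{\lambda,\sum_{i\text{ light}}\kappa_i^A\Big\}=\lambda\pi_A\qquad\text{for all }S.$$
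Hence, when $\pi_A>0$, the function $g_A/\pi_A$ is $\lambda$-regular, and the solver of Lemma 5.4 supplies its cuts. When $\pi_A=0$, no light row is active and $g_A\equiv0$.

Run Descend$(2\lambda,\eta,\delta/4)$ on the following random function. Draw $A$, and take $g_A/\pi_A$ with probability $\pi_A$ and $0$ otherwise. Independently, add $\lambda H$ with probability $1/\lambda$. The mean of this function is $\mathrm E[g_A]+H$. Return $\bar x+y$, where $y$ is $(1+\eta)$-optimal for $H(\bar x)$. By Theorem 4.4, the approximation factor is at most $(1+\eta)^2(1+13\eta)\le1+\epsilon$.

The expected number of calls per draw is at most $(4\bar n\Theta+1)/\lambda$. By the Chernoff bound, the total is $\tilde O(\bar n^2/\epsilon^3)$, except with probability $\delta/4$. By Lemmas 4.5 and 5.4, all these calls take time $\tilde O(N/\epsilon)$ each, except with total probability $\delta/4$. ∎

## 6 Applications

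The running times and approximation guarantees in this section hold with probability at least $1-\delta$.

### 6.1 Set cover

Give each element a single hard row. Then $N$ is $m$ plus the total size of the sets. Truncating the output at 1, in the original units, does not increase its cost. Theorems 5.5 and 5.6 give the following.

**Theorem 6.1** *The stochastic set cover LP with a black-box distribution and spread $\sigma$ can be approximated within $1+\epsilon$ in time $\tilde O(\mathcal L+\sigma N/\epsilon^4)$. If the second-stage costs are scenario-independent, the time is $\tilde O(\mathcal L+\min\{\sigma,n^2\}N/\epsilon^4)$.*

The rounding of [18, Theorem 2.1] reads only the first-stage vector. With the greedy algorithm [7], it gives an integer policy with ratio $(2+\epsilon)(1+\ln n)$ whose first-stage sets are found within the same time bounds. Roundings with better ratios are given in [5].

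**Theorem 6.2** *Suppose that the second-stage costs are scenario-independent with spread $\sigma$, and that the elements are activated independently with given probabilities $p_e$. Then the LP can be approximated within $1+\epsilon$ in time $\tilde O(\sigma N/\epsilon^4)$.*

**Proof :** Take $\lambda_A=\lambda$, so that levelling changes nothing. Skip steps S2 and S3. Instead, put $\theta_e=1$ and $\hat D_e=p_e$ if $p_e\ge\tau$, and $\theta_e=\hat D_e=0$ otherwise. The conclusions of Lemma 5.2 then hold.

For each $e$ with $\theta_e=0$, generate the indices of the draws in which $e$ is active by sampling the geometric gaps between them. Do the same for the draws with $\beta=1$. Each gap takes time polylogarithmic in $T$, by binary search. With high probability there are $\tilde O(\sigma n/\epsilon^3)$ such events in all.

Sort the events by index. Every other draw has $F\equiv0$ and is skipped, by Lemma 4.5. The solver calls are charged as in Theorem 5.5. ∎

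### 6.2 Facility location

The resources are facilities and the requirements are clients. The weight $d_j^A$ is the demand of client $j$, which may be any nonnegative number. Given assignment costs $c_{ij}\ge0$, not necessarily metric, let
$$\phi_j(v)=\min\Big\{\sum_ic_{ij}\xi_i:\ \sum_i\xi_i\ge1,\ \ 0\le\xi_i\le v_i\Big\}.$$
Up to rescaling, (SR) is then the facility location program of [18]. Let $E$ be the number of facility-client pairs, and let $\Delta$ be the ratio of the largest to the smallest nonzero assignment cost.

**Theorem 6.3** *If the opening costs have spread $\sigma$, the stochastic uncapacitated facility location LP with a black-box distribution can be approximated within $1+\epsilon$ in time $\tilde O(\mathcal L+\sigma E\log(2\Delta)/\epsilon^5)$.*

**Proof :** Round each nonzero $c_{ij}$ up to a power of $1+\epsilon/3$. For client $j$, let $0=t_0<t_1<\dots<t_p$ be $0$ together with its distinct nonzero rounded costs. Then $p=O(\epsilon^{-1}\log(2\Delta))$. Let $v(B_l)$ be the sum of $v_i$ over the facilities whose rounded cost is at most $t_l$.

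Assigning $j$ to the cheapest facilities first gives the classical representation [8]: the rounded $\phi_j(v)$ equals
$$\sum_{l<p}(t_{l+1}-t_l)\big(1-v(B_l)\big)_+$$
if $v(B_p)\ge1$, and is infinite otherwise. A term with $B_l$ empty is a nonnegative constant, and dropping it preserves approximation ratios.

This is a covering program with $N=O(E\epsilon^{-1}\log(2\Delta))$. Apply Theorem 5.5 with accuracy $\epsilon/3$. ∎

For arbitrary opening costs, Theorem 5.6 applies to the same covering program.

### 6.3 Network design

Let the resources be edge capacities and the requirements be terminal pairs. Put $\phi_e(v)=0$ if the capacities $v$ support a unit flow between the terminals of $e$, and $\phi_e(v)=\infty$ otherwise. This gives the standard LP relaxation of stochastic Steiner forest. With proportional costs, Theorem 5.1 shows that each pair appears in only $\tilde O(1/\epsilon^3)$ of the LPs solved.

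## 7 The dependence of the running time on the spread

The *Orthogonal Vectors (OV) problem* gives two families $\mathcal U,\mathcal V\subseteq\{0,1\}^m$ of $Q$ vectors each, and asks whether $u\cdot v=0$ for some $u\in\mathcal U$ and $v\in\mathcal V$. The *OV conjecture* states that, for every $c>0$, no randomized algorithm solves this problem in time $Q^{2-c}\,\mathrm{poly}(m)$. It follows from the randomized strong exponential time hypothesis [21].

**Theorem 7.1** *Assume the OV conjecture. Fix an integer $\rho\ge1$ and constants $a\ge1$ and $0<c\le1$. No algorithm finds a $\rho$-approximate first-stage vector with probability at least $2/3$ in either of the following settings:*

*(i) for covering programs with scenario-dependent prices and samples of length $O(m)$, in time $O\big(m^a(\lambda^a+\sigma^{1-c}N)\big)$;*

*(ii) for programs of the form (5) with one first-stage variable, proportional costs, fixed matrices with $N$ nonzeros, and scenarios described by $m$ bits, in time $O\big(m^a(\lambda^a+\lambda^{1-c}N)\big)$.*

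**Proof :** Take an OV instance. We may assume that it contains no zero vector. Split $\mathcal V$ into $\lceil Q/K\rceil$ groups of size at most $K=\lceil Q^{1/a}\rceil$. For each group $\mathcal V'$, we build a program whose approximate solutions reveal whether $\mathcal U\times\mathcal V'$ contains an orthogonal pair.

(i) There are $m$ resources and one requirement, with the hard rows $u\cdot(x+r)\ge1$ for $u\in\mathcal U$. Put $p=1/(4\rho m)$ and $\lambda=\sigma=16\rho^2m^2K$. With probability $1-p$, the requirement is inactive and all prices are $\lambda$. Otherwise it has weight 1, and a vector $v\in\mathcal V'$ is chosen uniformly. Resource $S$ then has price 1 if $v_S=1$, and price $\lambda$ if $v_S=0$.

If there is no orthogonal pair, buying $r=v$ in stage II is feasible. So $OPT\le pm=1/(4\rho)$, and every $\rho$-approximate $x$ has $|x|\le1/4$.

Suppose instead that $u\cdot v=0$ for some $u\in\mathcal U$ and $v\in\mathcal V'$. If $|x|\le1/2$, then scenario $v$ must buy at least half a unit at price $\lambda$. Hence $h(x)\ge p\lambda/(2K)=2\rho m$. But $OPT\le h(\mathbf 1)=m$, so every $\rho$-approximate $x$ has $|x|>1/2$.

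(ii) Let $x\in[0,1]$ and $\lambda=4\rho K$. The scenario is a uniformly random $v\in\mathcal V'$, and
$$f_v(x)=\min\{\lambda r:\ -s\ge-v,\ \ u\cdot s+r\ge1-x\text{ for all }u\in\mathcal U,\ \ r,s\ge0\}.$$
This equals $\lambda(1-x)$ if $v$ is orthogonal to some $u\in\mathcal U$, and $0$ otherwise.

If there is no orthogonal pair, then $OPT=0$ and the output must be $x=0$. If there is one, then $OPT\le1$, while every $x\le1/2$ costs at least $\lambda/(2K)=2\rho$. So the output exceeds $1/2$.

In both cases $N=O(Qm)$, and $\lambda$ is $K\cdot\mathrm{poly}(m)$, as is $\sigma$ in (i). One run of the supposed algorithm therefore takes time $\mathrm{poly}(m)(K^a+K^{1-c}Q)=\mathrm{poly}(m)\,K^{1-c}Q$. Run it $O(\log Q)$ times for each group and take the majority answer. This solves OV in time $\mathrm{poly}(m)\,Q^{2-c/a}\log Q$, contradicting the conjecture. ∎

On the instances in (i), Theorem 5.5 gives time $\tilde O(\lambda m+\sigma N)$ for fixed $\epsilon$. So its exponent of $\sigma$ is optimal under the conjecture, even if an arbitrary polynomial in $\lambda$ and $m$ is allowed as an additive term.

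## 8 Conclusions and discussion

The factor $\lambda$ in black-box 2-stage optimization cannot be removed from the number of samples. For programs with shared requirements and bounded spread, we have shown that it can be removed, up to logarithms, from the number of times each requirement enters an LP. For covering programs with bounded spread and fixed $\epsilon$, this gives a running time that is nearly linear in the instance and the samples.

Two questions remain open. First, we have not shown that the dependence on $\epsilon$ is optimal; it would be interesting to involve each requirement in only $\tilde O(\sigma/\epsilon^2)$ LPs. Second, Theorem 7.1(i) uses scenario-dependent prices. For set cover with fixed prices of large spread, we do not know whether the factor $\min\{\sigma,n^2\}$ in Theorem 6.1 can be removed.

## References

[1] Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Mathematical Programming*, 175:307–353, 2019. Numbering as in arXiv:1411.1124.

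[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[3] A. Baveja, A. Chavan, A. Nikiforov, A. Srinivasan, and P. Xu. Improved bounds in stochastic matching and optimization. *Algorithmica*, 80:3225–3252, 2018.

[4] A. Baveja, A. Chavan, A. Nikiforov, A. Srinivasan, and P. Xu. Technical note: Improved sample-complexity bounds in stochastic optimization. *Operations Research*, 2025. doi:10.1287/opre.2018.0340.

[5] J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, 32:44–63, 2018.

[6] M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *Proceedings of APPROX-RANDOM*, pages 257–269, 2005.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.

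[8] G. Cornuéjols, G. L. Nemhauser, and L. A. Wolsey. A canonical representation of simple plant location problems and its applications. *SIAM Journal on Algebraic and Discrete Methods*, 1:261–272, 1980.

[9] V. Guigues. Inexact stochastic mirror descent for two-stage nonlinear stochastic programs. arXiv:1805.11732, 2018.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *Proceedings of STOC*, pages 417–426, 2004.

[11] A. Gupta, M. Pál, R. Ravi, and A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. In *Proceedings of APPROX-RANDOM*, pages 86–98, 2005.

[12] N. Immorlica, D. Karger, M. Minkoff, and V. Mirrokni. On the costs and benefits of procrastination: approximation algorithms for stochastic combinatorial optimization problems. In *Proceedings of SODA*, 2004.

[13] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132:1–63, 1997.

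[14] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[15] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

[16] A. Nemirovski and A. Shapiro. On complexity of Shmoys–Swamy class of two-stage linear stochastic programming problems. *Optimization Online*, 2006.

[17] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20:257–301, 1995.

[18] D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53:978–1012, 2006. Numbering as in the authors' manuscript.

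[19] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41:975–1004, 2012.

[20] D. Wang, S. Rao, and M. W. Mahoney. Unified acceleration method for packing and covering problems via diameter reduction. In *Proceedings of ICALP*, 2016. Numbering as in arXiv:1508.02439.

[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
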